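\documentclass[10pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\new}{{\text{new}}}
\newcommand{\Ber}{\text{Ber}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\POp}{\mathcal{P}_{\Omega^\perp}}
\newcommand{\PP}{\mathcal{P}_{\Pi}}
\newcommand{\PPp}{\mathcal{P}_{\Pi^\perp}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sb}{\mathbf{S}}
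\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sigmab}{\mathbf{\Sigma}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tL}{\tilde{\Lb}}
\newcommand{\tS}{\tilde{\Sb}}
\newcommand{\tX}{\tilde{\X}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Exact Recovery for Robust PCA with Partial Subspace Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Principal Components Analysis (PCA) is often formulated as splitting a matrix $\M=\Lb+\Sb$ into its low-rank part $\Lb$ and its sparse part $\Sb$. For the case where the column space of $\Lb$ is partly known, Zhan and Vaswani introduced a convex program, modified-PCP, and proved that it is exact with high probability. Their proof constructs a dual certificate by the golfing scheme. We give a short, elementary proof that uses no certificate and no matrix concentration inequality. Recovery follows from one inequality about the support of $\Sb$, and that inequality follows from two simple bounds on a random sign matrix. We obtain the theorem of Zhan and Vaswani in full, with its explicit constants and under weaker assumptions. Each incoherence condition is relaxed by at least a logarithmic factor, and the signs of $\Sb$ may be chosen after its support is revealed. The result covers ordinary PCP as a special case and yields a corollary for online robust PCA.
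\end{abstract}

\section{Introduction}
Principal Components Analysis (PCA) summarizes a dataset by a low-dimensional subspace. A few grossly wrong entries can change this subspace completely, and robust PCA is the task of finding it in spite of them. Cand\`es et al.\ \cite{rpca} and Chandrasekaran et al.\ \cite{rpca2} modeled the data as $\M=\Lb+\Sb$, with $\Lb$ of low rank and $\Sb$ sparse. They gave conditions under which $(\Lb,\Sb)$ is the solution of principal component pursuit (PCP),
\begin{equation}\label{eq:pcp}
\begin{array}{ll}
\text{minimize}_{\tL,\tS} & \quad \|\tL\|_*+\lambda\|\tS\|_1\\
\text{subject to} & \quad \tL+\tS=\M .
\end{array}
\end{equation}
The guarantee of \cite{rpca} allows a constant fraction of the entries to be corrupted at random locations, and a rank nearly proportional to the dimension. Many further analyses followed, e.g.\ \cite{hsu,li,cjsc,cfmy}. Zhan and Vaswani \cite{zv} considered the situation, common in time series, in which part of the column space of $\Lb$ is already known. They proposed \emph{modified-PCP} and extended the guarantee of \cite{rpca} to it.

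The proofs in \cite{rpca,zv} are long. They reduce the problem to random signs and then build a dual certificate in two pieces. One piece comes from the golfing scheme of Gross \cite{gross} and the other from a Neumann series. Each must be bounded in several norms, using operator concentration results from \cite{cr}.

{\em Contribution: }
We prove the main theorem of \cite{zv} without these steps. The idea is as follows. Recovery is guaranteed if no perturbation $\Hb$ that is cheap for the nuclear norm has most of its $\ell_1$ mass on the support of $\Sb$. For a random support, this is a statement about sums $\sum_{i,j}\Eb_{ij}|\Hb_{ij}|$, where $\Eb$ is a sparse random sign matrix. A short counting argument allows us to erase the absolute values. The sum is then linear in $\Hb$, and norm duality bounds it for all $\Hb$ at once. This plan is modeled on proofs of $\ell_1$ subspace embedding \cite{talagrand,cp}; Sec.~\ref{discussion} gives the sources of the individual ideas.

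The only probabilistic results that we quote are Markov's and Hoeffding's inequalities, the location of the binomial median, and formulas for Gaussian moments. What we prove (Theorem~\ref{main}) is stronger than the theorem of \cite{zv}, which follows at once (Corollary~\ref{zvthm}).

{\bf Notation. }
We mostly keep the notation of \cite{zv}. Matrices are real, $\X^*$ is the transpose, and $\langle\X,\Y\rangle=\text{trace}(\X^*\Y)$. The operator, nuclear and Frobenius norms are $\|\X\|$, $\|\X\|_*$ and $\|\X\|_F$. The norms $\|\X\|_1$ and $\|\X\|_\infty$ are entrywise, and $|\X|$ is the matrix with entries $|\X_{ij}|$. A \emph{basis matrix} has orthonormal columns, and $\e_i$ is the $i$th coordinate vector. Logarithms are natural.

For a set $\Omega$ of matrix indices, $\PO\X$ agrees with $\X$ on $\Omega$ and is zero elsewhere, and $\POp\X=\X-\PO\X$. We write $\Omega\sim\Ber(\rho)$ if the indices enter $\Omega$ independently, each with probability $\rho$.

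\section{Problem definition and modified-PCP}

\subsection{Problem Definition}
We observe $\M=\Lb+\Sb\in\R^{n_1\times n_2}$ and want to find $\Lb$ and $\Sb$. The subspace knowledge is a basis matrix $\G$ with $n_1$ rows. The part of $\Lb$ that $\G$ does not explain, and its reduced singular value decomposition (SVD), are
\begin{equation}
\Lb_\new:=(\Ib-\G\G^*)\Lb=\U_\new\Sigmab_\new\V_\new^* .
\end{equation}
Since $\G^*\Lb_\new=\zero$, the matrix $\Q:=[\G\ \U_\new]$ is a basis matrix. With $\X:=\Lb^*\G$ we have $\Lb=\Lb_\new+\G\X^*$. Either $\G$ or $\U_\new$ may be empty.

\subsection{The Modified-PCP Program}
The program of \cite{zv} does not penalize components along $\G$:
\begin{equation}\label{eq:mod}
\begin{array}{ll}
\text{minimize}_{\tL_\new,\tS,\tX} & \quad \|\tL_\new\|_*+\lambda\|\tS\|_1\\
\text{subject to} & \quad \tL_\new+\G\tX^*+\tS=\M .
\end{array}
\end{equation}
A minimizer $(\hat\Lb_\new,\hat\Sb,\hat\X)$ gives the estimate $\hat\Lb=\hat\Lb_\new+\G\hat\X^*$. For empty $\G$, \eqref{eq:mod} is \eqref{eq:pcp}.

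\section{Correctness Result}
We list the assumptions, state the theorem, deduce the result of \cite{zv}, and then compare with earlier work.

\subsection{Assumptions}
Put $N=\max(n_1,n_2)$ and $n_{(2)}=\min(n_1,n_2)$. The matrices $\Lb$ and $\G$ are deterministic, and we assume that
\begin{align}
\max_i\|[\G\ \U_\new]^*\e_i\|^2&\le\frac{1}{5000\log N},\label{eq:PU}\\
\max_j\|\V_\new^*\e_j\|^2&\le\frac{1}{5000\log N},\label{eq:PV}\\
\|\U_\new\V_\new^*\|_\infty&\le\frac{1}{10\sqrt N}.\label{eq:UV}
\end{align}

\subsection{Main Result}

\begin{theorem}\label{main}
Let $N\ge1024$ and assume \eqref{eq:PU}, \eqref{eq:PV} and \eqref{eq:UV}. Let $\Omega$ be uniformly distributed among the index sets of size $m$, where $m\le n_1n_2/125$. Then the following holds with probability at least $1-N^{-10}$. For every $\Sb$ with support contained in $\Omega$, the triple $(\Lb_\new,\Sb,\Lb^*\G)$ is the unique solution of \eqref{eq:mod} with $\M=\Lb+\Sb$ and $\lambda=1/\sqrt N$.
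\end{theorem}

The proof is in Sec.~\ref{proof}.

\begin{corollary}[main theorem of \cite{zv}]\label{zvthm}
Let $\rho_r\le10^{-4}$, $\rho_s\le0.0156$ and $N\ge1024$. Suppose that
\begin{align*}
\max_i\|[\G\ \U_\new]^*\e_i\|^2&\le\frac{\rho_r n_{(2)}}{n_1\log^2N},\\
\max_j\|\V_\new^*\e_j\|^2&\le\frac{\rho_r n_{(2)}}{n_2\log^2N},\\
\|\U_\new\V_\new^*\|_\infty&\le\sqrt{\frac{\rho_r}{N\log^2N}},
\end{align*}
and that the support of $\Sb$ is a uniformly random set of size $m\le0.4\rho_sn_1n_2$. Then \eqref{eq:mod} with $\lambda=1/\sqrt N$ returns $\hat\Lb=\Lb$ and $\hat\Sb=\Sb$ with probability at least $1-N^{-10}$.
\end{corollary}

\begin{proof}
The first two bounds are at most $10^{-4}/\log N$ and the third is at most $0.01/\sqrt N$. Also $0.4\rho_s\le0.00624<1/125$. So Theorem~\ref{main} applies.
\end{proof}

The three restrictions on $\rho_r,\rho_s,N$ above are contained in parts (a)--(c) of \cite[Assumption III.2]{zv}, and the probability claimed there is $1-23N^{-10}$. Thus Corollary~\ref{zvthm} includes the whole of \cite[Theorem III.1]{zv}. The rest of that assumption, including the size conditions (d)--(f), is not needed.

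\begin{remark}
The order $1/\log N$ in \eqref{eq:PU} is the best possible for Theorem~\ref{main}. Take $n_1=n_2=N$ large, $m=\lfloor N^2/125\rfloor$ and $k=\lfloor2\log N\rfloor$. Let $\G$ be a unit vector with $k$ equal nonzero entries, and let $\Lb=\Sb=\G\e_1^*$. Then $\Lb_\new=\zero$ and the left side of \eqref{eq:PU} is $1/k$. The optimal cost in \eqref{eq:mod} is zero, so $\hat\Sb=\zero\ne\Sb$. Yet $\Omega$ contains the support of $\Sb$ with probability at least $((m-k)/N^2)^k\ge126^{-k}>N^{-10}$.
\end{remark}

\subsection{Discussion w.r.t.\ Earlier Work}\label{discussion}

{\em Discussion w.r.t.\ proofs for PCP and modified-PCP. }
Besides golfing and the Neumann series, the proof in \cite{zv} uses Theorems 4.1 and 6.3 of \cite{cr}, the elimination and derandomization theorems of \cite{rpca}, a net argument, and the walk counting of \cite{fk}. None of these appears here. The analyses of Li \cite{li} and of Chen et al.\ \cite{cjsc} also handle missing entries, which we do not, and both rely on golfing. The analysis of \cite{cfmy} handles noise; it assumes random signs and follows an auxiliary nonconvex iteration. Recent work on optimal sampling rates for matrix completion \cite{hariri,yan} also goes through dual certificates.

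In \cite{rpca,zv,li} the signs of $\Sb$ are random, or are fixed before the support is drawn. In Theorem~\ref{main} they may depend on the support in any way. The deterministic results of \cite{rpca2,hsu} also allow arbitrary signs, but the fraction of outliers they tolerate decreases as the rank grows.

{\em Discussion w.r.t.\ the work of Gong et al. }
The closest inequality to ours that we know in the robust PCA literature is \cite[Theorem 2]{glm}. To study a nonconvex factorized program, Gong, Lai and Ma bound $\|\PO\Hb\|_1/\|\Hb\|_1$ for $\Hb$ in the tangent space at $\Lb$. They use chaining, and need a corruption rate $O(1/\log N)$ and a rank $O(\sqrt{n_{(2)}}/\log N)$. Our inequality \eqref{eq:good} concerns all $\Hb$, as the convex program requires.

{\em Discussion w.r.t.\ $\ell_1$ embeddings and other sources. }
To show that sampling coordinates preserves the $\ell_1$ norm on a subspace, Talagrand \cite{talagrand} and Cohen and Peng \cite{cp} introduce random signs, remove the absolute values by a comparison principle, and bound the resulting linear process. We borrow this plan. What we add is that it works for matrices outside the subspace as well, at a price that the nuclear norm in \eqref{eq:mod} can pay; see \eqref{eq:split}.

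The other ingredients also have precedents. Condition \eqref{eq:good} is in the spirit of the null space property of compressed sensing \cite{cdd}. Lemma~\ref{compare} is a tail version, for the absolute value, of the contraction principle \cite[Theorem 4.12]{lt}. Its proof is the shifting argument known from the Sauer--Shelah lemma \cite{frankl}. Bounding a norm through a high moment at random test vectors, as in Lemma~\ref{norm}, is the method of \cite{barvinok,dm}. The use of the binomial median to pass to the uniform model is from \cite{crt}.

\section{Online robust PCA}
In the online setting of \cite{zv}, the data arrive in blocks $\M_j=\Lb_j+\Sb_j\in\R^{n\times d_j}$, $j=1,\dots,J$. Let $\Pbf_j$ be a basis matrix for the column space of the deterministic matrix $\Lb_j$, and let a basis matrix $\Pbf_0$ be given. One solves \eqref{eq:mod} for each block in turn, with $\lambda=1/\sqrt{\max(n,d_j)}$. The first block uses $\G=\Pbf_0$, and block $j>1$ uses a basis matrix for the column space of $\hat\Lb_{j-1}$.

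\begin{corollary}[online robust PCA]
Let $n\ge1024$. Suppose that, for each $j$, conditions \eqref{eq:PU}--\eqref{eq:UV} hold for $\Lb=\Lb_j$ and $\G=\Pbf_{j-1}$, and the support of $\Sb_j$ is a uniformly random set of size $m_j\le nd_j/125$. Then all the $\Lb_j$ and $\Sb_j$ are recovered exactly with probability at least $1-Jn^{-10}$. The supports need not be independent.
\end{corollary}

\begin{proof}
By Theorem~\ref{main} and a union bound, with this probability every block $j$ is recovered when $\G=\Pbf_{j-1}$ is used. The estimates $\hat\Lb,\hat\Sb$ depend on $\G$ only through its column space. The claim follows by induction on $j$.
\end{proof}

\section{Proof of Theorem \ref{main}: main lemmas}\label{proof}
Sec.~\ref{two} states two lemmas about a random sign matrix, whose short proofs are in the Appendix. After an outline (Sec.~\ref{outline}) and some preliminaries (Secs.~\ref{facts} and \ref{defs}), we give a sufficient condition for recovery (Sec.~\ref{suff}) and show that it holds with high probability (Sec.~\ref{verify}).

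\subsection{Two Lemmas}\label{two}
From now on $\rho=1/125$, and $\Eb$ is an $n_1\times n_2$ matrix with independent entries
\begin{equation}\label{eq:E}
\Eb_{ij}=\begin{cases}1&\text{with probability }\rho,\\ -1&\text{with probability }\rho,\\ 0&\text{with probability }1-2\rho.\end{cases}
\end{equation}
This is an auxiliary matrix, unrelated to the signs of $\Sb$.

\begin{lemma}\label{compare}
For every function $f:\R^{n_1\times n_2}\to\R$,
\begin{multline*}
\Pb\big(\langle\Eb,|\Hb|\rangle>f(\Hb)\text{ for some }\Hb\big)\\
\le\Pb\big(\langle\Eb,\Hb\rangle>f(\Hb)\text{ for some }\Hb\big).
\end{multline*}
\end{lemma}

\begin{lemma}\label{norm}
$\Pb(\|\Eb\|>0.81\sqrt N)\le0.93^N$.
\end{lemma}

\subsection{Proof Architecture}\label{outline}
We call an index set \emph{good} if it satisfies inequality \eqref{eq:good} below. There are three steps.
\begin{itemize}
\item[(a)] If $\Omega$ is good, modified-PCP succeeds for every $\Sb$ supported in $\Omega$ (Lemma~\ref{det}). This step is deterministic.
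\item[(b)] A $\Ber(\rho)$ set is good with high probability (Lemma~\ref{prob}). This step uses the two lemmas above.
\item[(c)] Subsets of good sets are good, so (b) carries over to a uniformly random set of size $m\le\rho n_1n_2$.
\end{itemize}

\subsection{Basic Facts}\label{facts}
We use the duality bounds $|\langle\Y,\Z\rangle|\le\|\Y\|_\infty\|\Z\|_1$ and $|\langle\Y,\Z\rangle|\le\|\Y\|\,\|\Z\|_*$, and three scalar facts.
\begin{enumerate}
\item Hoeffding's inequality \cite{hoeffding}: if $\A$ is fixed, $\|\A\|_F^2\le\kappa$ and $t>0$, then $\Pb(|\langle\A,\Eb\rangle|>t)\le2e^{-t^2/(2\kappa)}$.
\item A binomial variable with parameters $d$ and $\rho$ is at least $\lfloor\rho d\rfloor$ with probability at least $1/2$ \cite{kb}.
\item Let $c_k=1\cdot3\cdots(2k-1)$. If $\x$ is a standard Gaussian vector in $\R^n$ and $\vb$ is fixed, then
\begin{equation}\label{eq:gauss}
\E(\vb^*\x)^{2k}=c_k\|\vb\|^{2k},\quad \E\|\x\|^{2k}=\prod_{l=0}^{k-1}(n+2l).
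\end{equation}
\end{enumerate}

\subsection{Definitions}\label{defs}
Recall that $\Q=[\G\ \U_\new]$. As in \cite{zv}, let $\Pi$ be the space of matrices of the form $\Q\Y_1^*+\Y_2\V_\new^*$. The orthogonal projections onto $\Pi^\perp$ and $\Pi$ are
\[
\PPp\Hb=(\Ib-\Q\Q^*)\Hb(\Ib-\V_\new\V_\new^*)
\]
and $\PP\Hb=\Hb-\PPp\Hb$. By \eqref{eq:PU} and \eqref{eq:PV},
\begin{align}
\|\PP(\e_i\e_j^*)\|_F^2&=1-(1-\|\Q^*\e_i\|^2)(1-\|\V_\new^*\e_j\|^2)\nonumber\\
&\le\frac{1}{2500\log N}.\label{eq:lev}
\end{align}

\begin{definition}
An index set $\Omega$ is \emph{good} if, for all $\Hb\in\R^{n_1\times n_2}$,
\begin{equation}\label{eq:good}
\|\PO\Hb\|_1\le\tfrac23\|\POp\Hb\|_1+0.9\sqrt N\,\|\PPp\Hb\|_* .
\end{equation}
\end{definition}

Shrinking $\Omega$ can only decrease the left side and increase the right side. So every subset of a good set is good.

\subsection{A Sufficient Condition for Recovery}\label{suff}

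\begin{lemma}\label{det}
Assume \eqref{eq:UV} and let $\lambda=1/\sqrt N$. If $\Omega$ is good and contains the support of $\Sb$, then $(\Lb_\new,\Sb,\X)$ is the unique solution of \eqref{eq:mod}.
\end{lemma}

\begin{proof}
Any other feasible triple can be written as
\[
\tL_\new=\Lb_\new+\Hb+\G\D^*,\quad \tS=\Sb-\Hb,\quad \tX=\X-\D,
\]
with $\Hb,\D$ not both zero. Let $\Delta$ be its cost minus the cost of $(\Lb_\new,\Sb,\X)$. We show that $\Delta>0$.

Let $\U_H\Sigmab_H\V_H^*$ be the reduced SVD of $\PPp\Hb$, and put $\W=\U_\new\V_\new^*+\U_H\V_H^*$. Since $\Q^*\U_H=\zero$ and $\V_\new^*\V_H=\zero$, we have $\|\W\|\le1$, $\G^*\W=\zero$, $\langle\W,\Lb_\new\rangle=\|\Lb_\new\|_*$ and $\langle\U_H\V_H^*,\Hb\rangle=\|\PPp\Hb\|_*$. Hence, using \eqref{eq:UV} in the last step,
\begin{align*}
\|\tL_\new\|_*&\ge\langle\W,\tL_\new\rangle\\
&=\|\Lb_\new\|_*+\|\PPp\Hb\|_*+\langle\U_\new\V_\new^*,\Hb\rangle\\
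&\ge\|\Lb_\new\|_*+\|\PPp\Hb\|_*-0.1\lambda\|\Hb\|_1 .
\end{align*}
Since $\Sb$ vanishes outside $\Omega$,
\[
\|\tS\|_1\ge\|\Sb\|_1-\|\PO\Hb\|_1+\|\POp\Hb\|_1 .
\]
Combining the two bounds and then applying \eqref{eq:good} gives
\begin{align*}
\Delta&\ge\|\PPp\Hb\|_*+0.9\lambda\|\POp\Hb\|_1-1.1\lambda\|\PO\Hb\|_1\\
&\ge\tfrac1{100}\|\PPp\Hb\|_*+\tfrac{\lambda}{6}\|\POp\Hb\|_1 .
\end{align*}
If both terms vanish, then \eqref{eq:good} forces $\PO\Hb=\zero$, and so $\Hb=\zero$. Thus $\Delta>0$ whenever $\Hb\ne\zero$.

If $\Hb=\zero$, then $\D\ne\zero$ and $\tL_\new^*\tL_\new=\Lb_\new^*\Lb_\new+\D\D^*$. Adding $\D\D^*$ lowers no eigenvalue and strictly raises the trace. So $\|\tL_\new\|_*>\|\Lb_\new\|_*$, and again $\Delta>0$.
\end{proof}

\subsection{Verification of the Sufficient Condition}\label{verify}

\begin{lemma}\label{prob}
Assume \eqref{eq:PU}, \eqref{eq:PV} and $N\ge1024$. Then $\Omega\sim\Ber(\rho)$ is good with probability at least $1-6N^{-10.5}$.
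\end{lemma}

\begin{proof}
The $(i,j)$ entry of $\PP\Eb$ is $\langle\PP(\e_i\e_j^*),\Eb\rangle$. By \eqref{eq:lev}, Hoeffding's inequality and a union bound,
\[
\Pb(\|\PP\Eb\|_\infty>0.1)\le2N^2e^{-12.5\log N}=2N^{-10.5}.
\]
For $N\ge1024$ we have $N/\log N>147>10.5/\log(1/0.93)$, so the bound in Lemma~\ref{norm} is at most $N^{-10.5}$. Therefore, with probability at least $1-3N^{-10.5}$, every $\Hb$ satisfies
\begin{align}
\langle\Eb,\Hb\rangle&=\langle\PP\Eb,\Hb\rangle+\langle\Eb,\PPp\Hb\rangle\nonumber\\
&\le0.1\|\Hb\|_1+0.81\sqrt N\,\|\PPp\Hb\|_*=:f(\Hb).\label{eq:split}
\end{align}
By Lemma~\ref{compare}, with probability at least $1-3N^{-10.5}$,
\begin{equation}\label{eq:abs}
\langle\Eb,|\Hb|\rangle\le f(\Hb)\quad\text{for all }\Hb.
\end{equation}

Now generate $\Omega$ together with two more sets. Independently for each index, place it in $\Omega$, in $\Omega_1$ or in $\Omega_2$, with probability $\rho$ each, and otherwise in none of them. For $k=1,2$, the matrix equal to $1$ on $\Omega$, to $-1$ on $\Omega_k$ and to $0$ elsewhere has distribution \eqref{eq:E}. Apply \eqref{eq:abs} to both matrices. With probability at least $1-6N^{-10.5}$,
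\[
\|\PO\Hb\|_1\le\|\mathcal{P}_{\Omega_k}\Hb\|_1+f(\Hb)\quad\text{for all $\Hb$ and $k=1,2$}.
\]
The sets $\Omega_1,\Omega_2$ are disjoint and lie outside $\Omega$. So averaging over $k$ gives $\|\PO\Hb\|_1\le\frac12\|\POp\Hb\|_1+f(\Hb)$. Substituting $\|\Hb\|_1=\|\PO\Hb\|_1+\|\POp\Hb\|_1$ in $f$, we get
\[
0.9\|\PO\Hb\|_1\le0.6\|\POp\Hb\|_1+0.81\sqrt N\,\|\PPp\Hb\|_* ,
\]
which is \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $p_k$ be the probability that a uniformly random set of size $k$ is not good. Such a set can be taken to be the first $k$ indices in a random ordering. Since subsets of good sets are good, $p_k$ is nondecreasing in $k$. A set $\Omega'\sim\Ber(\rho)$ is uniform given its size, and $m\le\lfloor\rho n_1n_2\rfloor$. By Lemma~\ref{prob} and Fact 2,
\[
6N^{-10.5}\ge\sum_{k\ge m}p_k\,\Pb(|\Omega'|=k)\ge\frac{p_m}{2}.
\]
So $p_m\le12N^{-10.5}\le N^{-10}$, and Lemma~\ref{det} completes the proof.
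\end{proof}

\section{Conclusions}
We gave an elementary proof that modified-PCP, and hence PCP, recovers a low-rank matrix exactly when a constant fraction of its entries is corrupted at random locations. The proof replaces the dual certificate by the single inequality \eqref{eq:good}. That inequality does not involve the values of $\Sb$, so no derandomization of signs is needed. The proof also has no golfing iterations, which saves a logarithmic factor in the incoherence assumptions. The constants were chosen to keep the arithmetic simple and to cover those of \cite{zv}; we have not optimized them.

\appendix

\subsection{Proof of Lemma \ref{compare}}
We insert the absolute values one at a time. List the entries of $\Eb$ as $\xi_1,\dots,\xi_d$ and those of $\Hb$ as $h_1,\dots,h_d$, where $d=n_1n_2$. For $0\le k\le d$, let $B_k$ be the event that
\[
\sum_{l\le k}\xi_l|h_l|+\sum_{l>k}\xi_lh_l>f(\Hb)\quad\text{for some }\Hb .
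\]
The lemma says that $\Pb(B_d)\le\Pb(B_0)$, so it suffices to show that $\Pb(B_k)\le\Pb(B_{k-1})$ for $1\le k\le d$.

Fix all $\xi_l$ with $l\ne k$, and put
\[
u(\Hb)=\sum_{l<k}\xi_l|h_l|+\sum_{l>k}\xi_lh_l-f(\Hb).
\]
Then $B_k$ says that $u(\Hb)+\xi_k|h_k|>0$ for some $\Hb$, and $B_{k-1}$ says that $u(\Hb)+\xi_kh_k>0$ for some $\Hb$. The two events agree when $\xi_k=0$. Consider the equally likely values $\xi_k=\pm1$.
\begin{itemize}
\item If $B_k$ holds for $\xi_k=-1$, some $\Hb$ has $u(\Hb)>|h_k|$. Then $B_{k-1}$ holds for both values.
\item If $B_k$ holds only for $\xi_k=1$, some $\Hb$ has $u(\Hb)+|h_k|>0$. Then $B_{k-1}$ holds for at least one value, namely one with $\xi_kh_k=|h_k|$.
\end{itemize}
So $B_{k-1}$ always holds for at least as many of the two values as $B_k$ does. Averaging over the fixed entries gives $\Pb(B_k)\le\Pb(B_{k-1})$. \hfill$\square$

\subsection{Proof of Lemma \ref{norm}}
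Let $\Z$ be an $n_1\times n_2$ matrix with independent $\mathcal N(0,1/9)$ entries, so that $\E\Z_{ij}^{2k}=c_k/9^k$. Passing from $k$ to $k+1$ multiplies this by $(2k+1)/9$, so it is smallest at $k=4$. Thus, for all $k\ge1$,
\[
\E\Z_{ij}^{2k}\ge\frac{105}{6561}>\frac{2}{125}=\E\Eb_{ij}^{2k}.
\]
For a fixed matrix $\A$, expand $\langle\A,\Eb\rangle^{2N}$ and $\langle\A,\Z\rangle^{2N}$ into monomials. Those containing an odd power have mean zero, and the others have nonnegative coefficients. Hence
\begin{equation}\label{eq:mom}
\E\langle\A,\Eb\rangle^{2N}\le\E\langle\A,\Z\rangle^{2N}=c_N9^{-N}\|\A\|_F^{2N}.
\end{equation}

Let $\x\in\R^{n_2}$ and $\y\in\R^{n_1}$ be standard Gaussian vectors, independent of each other and of $\Eb$. We bound $\E(\y^*\Eb\x)^{2N}$ from both sides. By \eqref{eq:gauss} and the inequality of arithmetic and geometric means, $\E\|\x\|^{2N}$ and $\E\|\y\|^{2N}$ are at most $(2N)^N$. Conditioning on $\x,\y$ and using \eqref{eq:mom} with $\A=\y\x^*$ therefore gives
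\[
\E(\y^*\Eb\x)^{2N}\le c_N9^{-N}(2N)^{2N}.
\]
If $\vb$ is a unit top right singular vector of $\Eb$, then $\|\Eb\x\|\ge\|\Eb\|\,|\vb^*\x|$. Integrating first over $\y$ and then over $\x$ gives
\[
\E(\y^*\Eb\x)^{2N}=c_N\,\E\|\Eb\x\|^{2N}\ge c_N^2\,\E\|\Eb\|^{2N}.
\]
By concavity, $\log(2l-1)\ge\frac12\int_{2l-2}^{2l}\log t\,dt$. Summing over $l=1,\dots,N$ gives $c_N\ge(2N/e)^N$. Altogether,
\[
\E\|\Eb\|^{2N}\le\frac{(2N)^{2N}}{9^Nc_N}\le\Big(\frac{2eN}{9}\Big)^N .
\]
Since $2e/(9\cdot0.81^2)<0.93$, Markov's inequality proves the lemma. \hfill$\square$

\end{document}
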